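# LEARNING A SPARSE r-UNIFORM HYPERGRAPH WITHIN o(m) QUERIES OF THE COUNTING BOUND, FOR EVERY FIXED r

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-detecting query reports whether a set of vertices contains an edge of a hidden hypergraph on $\{1,\dots,n\}$. Chang, Fu and Shih showed that an $r$-uniform hypergraph with $m$ edges can be learned with $mr\log n+(6e)^rm^{(r+1)/2}$ adaptive queries. Counting shows that $\log\binom Nm$ queries are needed, where $N=\binom nr$. We prove that for every fixed $r\ge2$, $\log\binom Nm+o(m)$ queries suffice whenever $m\to\infty$ and $m=o(n^r)$. More precisely, for $0<\varepsilon\le1$ we give a deterministic adaptive algorithm that is not told $m$ and makes at most $\log\binom Nm+\varepsilon m+(r/\varepsilon)^{cr^5}$ queries if $1\le m\le(\varepsilon/r)^{cr^7}N$. Here $c$ is an absolute constant.

*Key words and phrases.* graph learning, group testing, counting bound, adaptive algorithm.

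## 1. Introduction

In a *graph learning problem*, a graph or hypergraph $G$ on $[n]=\{1,\dots,n\}$ is hidden and has to be recovered from *edge-detecting queries*

$$Q(S):\ \text{is some edge of } G \text{ contained in the vertex set } S?$$

We write $Q(S)=1$ for yes and $Q(S)=0$ for no. An *adaptive* algorithm may choose each query after seeing the previous answers. Grebinski and Kucherov [10] used this model for multiplex PCR experiments in DNA physical mapping. Throughout, $m$ is the number of edges of $G$ and logarithms are binary. We count queries only, not running time.

When all edges are single vertices, this is *group testing*: a test tells whether a set of items includes a positive one. If it is known that $d$ of $n$ items are positive, Hwang's algorithm [11] exceeds the counting bound $\log\binom nd$ by at most about $d$ tests. Allemann [2] lowered the excess to $0.255d+O(\log d)$. For graphs with a known number of edges, Johann [12] obtained the bound $m(\lceil\log(\binom n2/m)\rceil+7)$, whose excess is $O(m)$. Angluin and Chen [4] learn an arbitrary graph with $O(\log n)$ queries per edge.

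A hypergraph is *$r$-uniform* if all its edges have $r$ vertices. Put $N=\binom nr$, so that the counting bound is $\log\binom Nm$. Angluin and Chen [3] gave a randomized algorithm for this class with $O(2^{4r}m\cdot\mathrm{poly}(r,\log n))$ queries. Chang, Fu and Shih [7] gave a deterministic one with $mr\log n+(6e)^rm^{(r+1)/2}$ queries. For edges of size at most $r\le m$, Abasi, Bshouty and Mazzawi [1] use $O(mr\log n+(3e)^r(rm)^{r/2+1.5})$ queries. D'yachkov et al. [8] use $(1+o(1))mr\log n$ queries when $m$ and $r$ are fixed. For $r\ge3$ and $m=n^\theta$ with $0<\theta<r$, none of these bounds is within a factor $1+o(1)$ of the counting bound.

In this paper we show that, in the sparse range, the counting bound can be attained up to a vanishing fraction of a query per edge. For $r\ge 2$ and $0<\varepsilon\le1$, our deterministic algorithm is not told $m$ and makes at most

$$\log\binom Nm+\varepsilon m+(r/\varepsilon)^{cr^5}$$

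queries whenever $1\le m\le(\varepsilon/r)^{cr^7}N$, where $c$ is an absolute constant (Theorem 3.10). Hence, for fixed $r$, $m\to\infty$ and $m=o(n^r)$, the optimal worst-case number of queries is

$$mr\log n-m\log m+m\log(e/r!)+o(m).$$

For fixed $r$ and $m=n^\theta$ with $0<\theta<r$, the error term is smaller than $m$ by a power of $n$ (Corollary 3.11).

## 2. Lower bound

From now on $r\ge2$, and the constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We first record the standard counting bound with the precision that we need.

**Theorem 2.1.** *Let $1\le m\le N/2$. In the worst case, a deterministic algorithm that learns the $r$-uniform hypergraphs on $[n]$ with $m$ edges makes at least*

$$\log\binom Nm\ \ge\ m\log\frac{eN}m-\frac{2m^2}N-\frac12\log m-2$$

*queries.*

*Proof.* Different hypergraphs must produce different answer sequences. The inequality follows from $\binom Nm\ge(N-m)^m/m!$, from $m!\le e\sqrt m\,(m/e)^m$, and from $\log(1-x)\ge-2x$ for $0\le x\le1/2$. □

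This bound cannot be approached without some sparsity assumption. Pikhurko [13, Theorem 1.1] proved that for all $n>r$ there is an $r$-uniform hypergraph on $[n]$ with at most $6.239N/(r+1)$ edges in which every $(r+1)$-set contains an edge.

**Theorem 2.2.** *For all $n>r$ there is an $r$-uniform hypergraph with $m\le6.239N/(r+1)$ edges on which every deterministic algorithm for the class of all $r$-uniform hypergraphs on $[n]$ makes at least $N-m$ queries.*

*Proof.* Take Pikhurko's hypergraph. Adding a new edge $T$ changes the answer to $Q(T)$ and to no other query. So each of the $N-m$ non-edges must be queried. □

For this hypergraph $\log\binom Nm=O(N(\log r)/r)$. When $r$ is large, the excess over the counting bound is therefore $\Omega(rm)$.

## 3. Learning an r-uniform hypergraph

Our algorithm uses two subroutines. The first finds edges with a moderate overhead and certifies that no others exist. The second is a group testing procedure with almost no overhead. We arrange that the first is used only on a very small share of the $r$-sets, where the saving in information pays for its overhead.

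We identify a hypergraph with its edge set. For a family $\mathcal A$ of sets, $\mathcal A[S]$ consists of the members contained in $S$. A set $S$ is *$F$-independent* if $F[S]=\emptyset$. Put $\phi(k,u)=k\log(eu/k)$ and $\phi(0,u)=0$. By $k!\ge(k/e)^k$ and the log-sum inequality,

$$\log\frac{u^k}{k!}\le\phi(k,u),\qquad \phi(k,u)+\phi(k',u')\le\phi(k+k',u+u').\tag{1}$$

### 3.1. Covering the non-edges

The first lemma is a standard consequence of alphabetic coding. Triesch [14] proved a sharper bound for a single hidden edge.

**Lemma 3.1.** *Suppose that $Q(S)=1$ and that we know a family $U$ of $r$-subsets of $S$ containing $G[S]$. Then an edge of $G[S]$ can be identified with at most $\log|U|+2r$ queries.*

*Proof.* We use the theorem of Gilbert and Moore [9]: given positive probabilities $p_x$ on a finite ordered set, an unknown element $x$ can be found with at most $\log(1/p_x)+2$ comparisons "$x\le y$?", where $y$ belongs to the set.

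List each $r$-set in decreasing order, and let $(x_1,\dots,x_r)$ be the lexicographically least edge in $S$. Let $U_i$ consist of the members of $U$ that begin with $x_1,\dots,x_i$. For $y<x_{i-1}$ (any $y$ if $i=1$), minimality shows that $\{x_1,\dots,x_{i-1}\}\cup(S\cap[y])$ contains an edge exactly when $x_i\le y$.

Weight the possible values of $x_i$ by their frequencies in $U_{i-1}$. Then $x_i$ is found with at most $\log(|U_{i-1}|/|U_i|)+2$ queries. Now sum over $i$. □

Like Angluin and Chen [3], we certify non-edges by covering them with independent sets. The next two lemmas supply independent sets that cover many non-edges. The case $K=1$, $t=r$ of the first is related to the intersection inequality of Boros et al. [5].

**Lemma 3.2.** *Let $F$ be an $r$-uniform hypergraph on $R$ and let $1\le t\le r$. Let $\mathcal A$ be a multiset of subsets of $R$ of size at most $t$, none of them in $F$. Let $K$ be a positive integer and $M\ge\max\{K,|F|\}$. If $|\mathcal A[S]|\le\beta$ whenever $|F[S]|\le(r+1)(K-1)$, then $|\mathcal A|\le r\beta(M/K)^{t/r}$.*

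*Proof.* If $|F|<K$, then $|\mathcal A|\le\beta$. So assume $|F|\ge K$. For $C\subseteq S\subseteq R$, let $F(C,S)$ and $\mathcal A(C,S)$ consist of the members that contain $C$ and lie in $S$. We claim that if

$$k:=|F(C,S)|\ge K\quad\text{and}\quad|F[S]|-k\le|C|(K-1),\tag{2}$$

then $|\mathcal A(C,S)|\le\rho\beta(k/K)^{t/r}$, where $\rho=r-|C|$. The lemma follows from the case $C=\emptyset$, $S=R$.

We use induction on $s=|S\setminus C|$, noting that $s\ge\rho\ge0$. If $\rho=0$, then $C\in F$ and $\mathcal A(C,S)$ is empty. Let $\rho\ge1$, and put $k_v=|F(C,S\setminus\{v\})|$ for $v\in S\setminus C$.

Suppose first that $k_v<K$ for some $v$. If also $k-k_v<K$, then $|F[S]|\le(|C|+2)(K-1)\le(r+1)(K-1)$, so $|\mathcal A(C,S)|\le\beta$. Otherwise the pair $(C\cup\{v\},S)$ satisfies (2), so at most $(\rho-1)\beta(k/K)^{t/r}$ members of $\mathcal A(C,S)$ contain $v$. At most $\beta$ members avoid $v$, because $|F[S\setminus\{v\}]|\le(|C|+1)(K-1)$. The claim holds in both cases.

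Suppose now that every $k_v\ge K$. Then $s>\rho$, and every pair $(C,S\setminus\{v\})$ satisfies (2). The average of the $k_v$ is $(1-\rho/s)k$. Each member of $\mathcal A(C,S)$ has at most $t-|C|\le t\rho/r$ vertices outside $C$. Averaging over $v$ and using concavity gives

$$\Big(1-\frac{t\rho}{rs}\Big)|\mathcal A(C,S)|\le\frac1s\sum_v\rho\beta\Big(\frac{k_v}K\Big)^{t/r}\le\Big(1-\frac\rho s\Big)^{t/r}\rho\beta\Big(\frac kK\Big)^{t/r}.$$

Since $0<(1-\rho/s)^{t/r}\le1-t\rho/(rs)$, the claim follows. □

**Lemma 3.3.** *Let $F$ and $W$ be disjoint families of $r$-subsets of $R$. Let $\alpha$ be the maximum of $|W[S]|$ over the $F$-independent sets $S\subseteq R$.*

(a) *We have $|W|\le(1+r|F|)\alpha$.*

(b) *Let $K$ be a positive integer and $M\ge\max\{K,|F|\}$. If $|W|\ge2rM(2r^2K)^r$, then $|W|\le4r^3MK^{-1/r}\alpha$.*

(c) *Let $F=F_0\cup F_1$ and $D\ge1$. If every set $C$ with $1\le|C|<r$ lies in at most $D^{r-|C|}$ members of $F_0$, then $|W|\le2\big((4rD)^r+r|F_1|\big)\alpha$.*

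*Proof.* (a) This is trivial if $F=\emptyset$. Otherwise apply Lemma 3.2 with $K=1$, $t=r$ and $M=|F|$.

(b) Take any $S$ with $|F[S]|\le2rK$, and let $Z$ be the union of the members of $F[S]$. At most $(2r^2K)^r$ members of $W[S]$ lie inside $Z$. The intersections of the other members with $Z$ form a multiset $\mathcal A$ of sets of size at most $r-1$.

If $Z'\subseteq Z$ is $F$-independent, then so is $Z'\cup(S\setminus Z)$, and hence $|\mathcal A[Z']|\le\alpha$. Apply Lemma 3.2 on $Z$, with the values $r-1$, $1$, $2rK$ for its parameters $t$, $K$, $M$. It gives $|\mathcal A|\le2r^2\alpha K^{1-1/r}$. Therefore

$$|W[S]|\le\beta:=(2r^2K)^r+2r^2\alpha K^{1-1/r}.$$

A second application of Lemma 3.2, now on $R$ with $t=r$, gives

$$|W|\le r\beta M/K\le|W|/2+2r^3MK^{-1/r}\alpha.$$

(c) Put each vertex into $S$ independently with probability $p=1/(4rD)$. Obtain $S'$ from $S$ by removing all vertices of members of $F_0[S]$. Let $T\in W$. Given that $T\subseteq S$, the expected number of members of $F_0[S]$ meeting $T$ is at most

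$$\sum_{i=1}^{r-1}\binom ri(Dp)^{r-i}\le e^{1/4}-1<\frac12.$$

So $T\subseteq S'$ with probability at least $p^r/2$. Since $F[S']\subseteq F_1[S]$, part (a) gives $|W[S']|\le(1+r|F_1[S]|)\alpha$. Taking expectations yields $p^r|W|/2\le(1+rp^r|F_1|)\alpha$. □

From now on, $F$ denotes the set of edges identified so far. The first subroutine receives a vertex set $R$, a family $U\subseteq\binom Rr$ containing all unidentified edges in $R$, and a number $\Gamma\ge0$.

---

**Algorithm 1** SWEEP$(R,U,\Gamma)$

Set $u\leftarrow|U|$, $k\leftarrow0$, $U\leftarrow U\setminus F$ and $W\leftarrow\binom Rr\setminus F$.

**while** $|W|>\Gamma(|F|+1)$, perform the following *round*:

1. Among the inclusion-maximal $F$-independent subsets of $R$, choose $S$ with $|W[S]|$ largest.
2. If $|U[S]|>u/(k+1)$, call the round *trimmed* and replace $S$ by an inclusion-minimal subset satisfying this inequality.
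3. If $Q(S)=1$, identify an edge by applying Lemma 3.1 to $U[S]$. Add it to $F$, remove it from $U$ and $W$, and increase $k$ by one.
4. If $Q(S)=0$, remove $U[S]$ from $U$. If moreover the round is not trimmed, remove $W[S]$ from $W$ and call the round *clearing*.

**return** $W$.

---

Both $U$ and $W$ always contain all unidentified edges in $R$. A clearing round removes exactly $\alpha\ge1$ members of $W$, with $\alpha$ as in Lemma 3.3. Every other round shrinks $U$, so the procedure stops. If $\Gamma=0$, it identifies all of $G[R]$.

**Lemma 3.4.** *If SWEEP identifies $k$ edges, it makes at most $\phi(k,u)+4rk$ queries outside its clearing rounds.*

*Proof.* Consider the round in which the $i$th edge is found, and note that $u/i\ge1$. If it is not trimmed, then $|U[S]|\le u/i$. If it is trimmed and $|S|=r$, then $|U[S]|=1$. If it is trimmed and $|S|>r$, some vertex can be deleted while keeping at least a fraction $1/(r+1)$ of $U[S]$, so minimality gives $|U[S]|\le(r+1)u/i$. In each case the round costs at most $1+2r+\log((r+1)u/i)$ queries.

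Each trimmed round with answer $0$ removes more than $u/(k+1)$ members of $U$, so there are at most $k$ of them. Now use (1) and $2+\log(r+1)\le2r$. □

Call $[w,2w)$ a *doubling interval*. We shall use the following observation several times.

$(*)$ If $\tau\ge1$ and $|W|\le\tau\alpha$ in every clearing round that starts with $|W|\in[w,2w)$, then there are at most $2\tau$ such rounds.

Indeed, each of them removes at least $w/\tau$ sets.

**Lemma 3.5.** *Let $M$ be a positive integer such that $|F|\le M$ at the start of every round, and let $y\ge r$ be an integer. The number of clearing rounds that start with $|W|\ge y^{3r^2}M$ is at most*

$$16r^5M/y+72r^6M^{1-1/(2r)}.$$

*This quantity is both $O(r^6M)$ and $O(r^6(M/y+y^{2r}))$.*

*Proof.* Put $w_K=2rM(2r^2K)^r$. Then $w_{y^r}\le y^{2+3r+r^2}M\le y^{3r^2}M$.

A round with $w_{y^r}\le|W|<w_M$ has $|W|\in[w_K,w_{2K})$ for some $K=2^iy^r<M$. This range consists of $r$ doubling intervals. By Lemma 3.3(b) and $(*)$, the number of these clearing rounds is at most

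$$\sum_{i\ge0}8r^4M2^{-i/r}/y\le16r^5M/y.$$

For $|W|\ge w_M$, Lemma 3.3(b) allows $\tau=4r^3M^{1-1/r}$. It remains to bound the number of doubling intervals that $|W|$ visits. Let $Z$ be the union of the members of $F[R]$ at the start of the last round, so $|Z|\le rM$. By maximality, every set queried in a clearing round contains $R\setminus Z$. Hence, at the start of any round, whether $T\in W$ depends only on $T\cap Z$.

Thus $|W|$ is a sum of at most $(2rM)^r$ terms, each of which is one of the numbers $b_i=\binom{|R\setminus Z|}{i}$, $0\le i\le r$. So $|W|$ lies in one of the ranges $[b_i,(2rM)^rb_i]$ with $b_i>0$. These are covered by at most $3r^2\log(2rM)\le9r^3M^{1/(2r)}$ doubling intervals, and $(*)$ gives the second term.

For the last assertion, note that $M^{1-1/(2r)}\le M/y$ if $M\ge y^{2r}$. □

This already gives a bound that holds at every density.

**Lemma 3.6.** *Started with $F=\emptyset$, SWEEP$([n],\binom{[n]}r,0)$ identifies $G$ with at most $\phi(m,N)+O(r^6(m+1))$ queries.*

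*Proof.* Apply Lemma 3.4, and Lemma 3.5 with $M=m+1$ and $y=r$. By Lemma 3.3(a) and $(*)$, there are $O(r^3M\log r)$ clearing rounds with $M\le|W|<r^{3r^2}M$. Fewer than $M$ start with $|W|<M$. □

### 3.2. Group testing with small rounding losses

In this subsection $\eta=2^{-h}$, where $h\ge3$ is an integer. Searching a list of length $L$ takes $\lceil\log L\rceil$ tests, and we cannot afford this rounding for each edge.

Chang and Hwang [6] showed that two lists of lengths $L$ and $L'$, each with exactly one positive item, can be searched jointly with $\lceil\log LL'\rceil$ tests. We adapt their idea of joint tests to lists that may contain several positives, and carry the rounding from each list to the next. A list may always be padded at its end with dummy negative items.

**Lemma 3.7.** *Suppose that $d$ disjoint lists have lengths $L_1,\dots,L_d\ge\eta^{-10}$ and that each contains a positive item. The first positive item of every list can be found with at most $\sum_j\log L_j+3\eta d+1$ tests in total.*

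*Proof.* Consider two lists, each containing a positive, of lengths $L\ge\eta^{-4}$ and $L'\ge\eta^{-10}$. Let $X$ and $Y$ be the positions of their first positives. Testing the union of two prefixes answers the question "is $X\le x$ or $Y\le y$?".

A *rectangle* is a product $I\times J\subseteq[L]\times[L']$ of integer intervals, with columns indexed by $I$. A *double rectangle* is a union of two rectangles, possibly empty, the first lying entirely to the left of the second. Suppose that $(X,Y)$ is known to lie in a double rectangle. One test can split off either of the following pieces:

- any number of leftmost columns of the first rectangle (take $y=0$);
- any number of top rows of the second rectangle (take $x$ just before its first column).

The piece split off is a rectangle, and the rest is a double rectangle.

Call a region *$(H,t)$-solvable* if, knowing that $(X,Y)$ lies in it, we can always stop after some number $s\le t$ of tests with a rectangle $I\times J\ni(X,Y)$ such that $2^{s+\lceil\log|I|\rceil}|J|\le H$. A region that one test splits into two $(H/2,t)$-solvable regions is $(H,t+1)$-solvable. Put

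$$\Delta=\max\{L,L'\},\qquad c_k=1-(3/4)^{k+1},\qquad E_k=(2^{k+1}-2)\Delta.$$

We prove the following two statements for all $k\ge0$ and $H>0$.

$(\mathrm A_k)$ A double rectangle of size at most $c_kH-E_k$ is $(H,2k+1)$-solvable.

$(\mathrm B_k)$ A rectangle of size at most $\frac{1+c_k}2H-E_k-\Delta$ is $(H,2k+2)$-solvable.

For $(\mathrm A_0)$, one test separates the two rectangles, and $2^{1+\lceil\log|I|\rceil}|J|\le4|I||J|\le H$.

Next, $(\mathrm A_k)$ implies $(\mathrm B_k)$. Given $I\times J$, let $w$ be the largest power of two not exceeding $|I|$. If $w|J|\le H/2$, no test is needed. Otherwise regard the last $w$ columns as the second rectangle, and split off top rows of total size in $(H/2-\Delta,H/2]$. This piece is $(H/2,0)$-solvable. The rest has size at most $c_kH/2-E_k$, so $(\mathrm A_k)$ applies to it with $H/2$.

Finally, $(\mathrm A_k)$ and $(\mathrm B_k)$ imply $(\mathrm A_{k+1})$. Their size limits for $H/2$ are

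$$\sigma_A=\frac{c_k}2H-E_k,\qquad\sigma_B=\frac{1+c_k}4H-E_k-\Delta,$$

and $c_{k+1}H-E_{k+1}=\sigma_A+\sigma_B-\Delta$. If $\sigma_B<0$, then $(\mathrm A_k)$ applies directly. If both rectangles have size at most $\sigma_B$, separate them. Otherwise split off from the larger one a rectangle of size in $(\sigma_B-\Delta,\sigma_B]$. The rest then has size at most $\sigma_A$. This completes the induction.

Take $k=3h-1$. Then $c_k\ge1-\eta$ and $E_k\le\eta^{-3}\Delta\le\eta LL'$. As $(1+\eta)/(1-\eta)\le2^{3\eta}$, the whole grid is $(2^{3\eta}LL',6h-1)$-solvable. Follow this strategy, and then find $X$ by binary search in $I$. The total number $t$ of tests satisfies $2^t|J|\le2^{3\eta}LL'$ and $2^t\le\eta^{-6}L\le\eta^4LL'$. With $L''=\max\{|J|,\eta^{-4}\}$ we obtain

$$t+\log L''\le\log L+\log L'+3\eta.$$

The items indexed by $J$, padded to length $L''$, now play the role of the first list, and the next unused list plays the role of the second. The inequalities telescope. The last list is finished by binary search, which loses at most one more test. □

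The next lemma produces the lists. It bisects at medians as in arithmetic coding, using a continuous form of Laplace's rule of succession.

**Lemma 3.8.** *Let $\Lambda\ge\eta^{-13}$ be an integer dividing $a$. There is a group testing procedure for $a$ items that finds some number $d\le a/\Lambda$ of positive items, together with a set of at most $\Lambda d$ suspects that includes all positive items. It makes at most $\phi(d,a)+7\eta d+2h$ tests.*

*Proof.* Place the items at the real points $\eta a+1,\dots,\eta a+a$. Put $\ell=3\eta^{-10}$ and $z_0=\eta a$. For $j=1,2,\dots$, the $j$th *search* uses the probability density

$$f_j(z)=jz_{j-1}^j/z^{j+1}\qquad(z>z_{j-1}).$$

It starts with $I=(z_{j-1},\infty)$. While $I$ contains an item and is longer than $\ell$, cut $I$ into two left-open intervals of equal probability and test the items in the left one. Keep the left interval if the test is positive, and the right one otherwise.

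After a positive test, $I$ always contains a positive item. The search then ends with an interval $I_j$ of length $\lambda_j\le\ell$, and we let $z_j$ be its right endpoint. All items passed over are negative. If a search has no positive test, we stop and take the items of the earlier intervals $I_j$ as suspects. We also stop after $a/\Lambda$ successful searches, and then all items are suspects. With $d$ successful searches, there are at most $\Lambda d$ suspects in both cases.

Over a distance $\ell$, the decreasing function $f_j$ changes by a factor of at most

$$\exp\big((j+1)\ell/(\eta a)\big)\le\exp(6\eta^2)<3/2.$$

So when an interval longer than $\ell$ is cut, both halves have length at least $\ell/3$. Hence $\lambda_j\ge\eta^{-10}$.

If the $j$th search is successful and makes $t_j$ tests, then $2^{-t_j}\ge\lambda_jf_j(z_j)$. Multiplying these inequalities gives

$$\sum_{j=1}^d(t_j+\log\lambda_j)\le\log\frac{z_d^{d+1}}{d!\,z_0}.$$

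Put $\bar z=(1+2\eta)a$. Then $z_d\le\bar z$, because $\ell\le\eta a$. During an unsuccessful last search, an interval that still contains an item has probability at least $(z_d/\bar z)^{d+1}$. So that search makes at most $(d+1)\log(\bar z/z_d)+1$ tests. The number of tests so far, plus $\sum_j\log\lambda_j$, is therefore at most

$$\log\frac{\bar z^{d+1}}{d!\,z_0}+1\le\phi(d,a)+3\eta d+h+2.$$

Now apply Lemma 3.7 to the items of $I_1,\dots,I_d$, padded to lengths $L_j=\lceil\lambda_j\rceil$. Since $\log L_j\le\log\lambda_j+\eta$ and $h+3\le2h$, the bound follows. □

### 3.3. The algorithm

From Chang, Fu and Shih [7] we borrow the plan of treating unions of $r-1$ parts first, and then $r$-tuples of vertex groups taken from different parts. Here the parts are fixed in advance.

Step 1 confines the edges lying within $r-1$ parts to a short list $P$. Step 2 avoids the members of $P$ and thereby reduces the search to ordinary group testing. Step 3 finds the remaining edges and certifies the result.

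Let $\eta=2^{-h}\le1/(8r)$, and put

$$g=17r^3h,\qquad\Lambda=2^g/\eta.$$

Call $a$ *admissible* if $a=(1-\eta)2^b$ for an integer $b\ge g+2h$. Admissible numbers are multiples of $\Lambda$. Let $a_0$ be the largest admissible number not exceeding $n/\Lambda^2$. If there is none, we simply use Lemma 3.6. Otherwise put

$$q=\lfloor n/a_0\rfloor,\qquad\Gamma=q^{3r^3},$$

so that $\Lambda^2\le q\le n/a_0<2\Lambda^2$.

Fix $q$ disjoint subsets of $[n]$ of size $a_0$, called *parts*. An $r$-set is *rainbow* if its vertices lie in $r$ different parts. A *cube of side $a$* is a tuple $\mathbf B=(B_1,\dots,B_r)$ of $a$-subsets of different parts. Its vertex set is $V(\mathbf B)=\bigcup_iB_i$, and its *transversals* are the $a^r$ sets with one vertex in each $B_i$.

---

**Algorithm 2** RECONSTRUCT-SPARSE-HYPERGRAPH

**Step 1:** Set $F\leftarrow\emptyset$. For every union $R$ of $r-1$ parts, let $W_R\leftarrow$ SWEEP$(R,\binom Rr,\Gamma)$. Then set $P\leftarrow F\cup\bigcup_RW_R$.

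**Step 2:** Let $U$ be the family of all non-rainbow $r$-subsets of $[n]$. Form a queue of the $\binom qr$ cubes that consist of $r$ whole parts. While the queue is not empty, remove a cube $\mathbf B$, say of side $a$.

- If $(|F|+1)a^r>\Lambda n^r$ and $a/2$ is admissible, *split* $\mathbf B$. That is, halve every $B_i$ so that the $2^r$ resulting cubes $\mathbf B'$ satisfy $\sum_{\mathbf B'}|P[V(\mathbf B')]|\le|P[V(\mathbf B)]|$, and add them to the queue.
- Otherwise *process* $\mathbf B$ as described below. Add the edges found to $F$. Add to $U$ every transversal of $\mathbf B$ that contains one of its blocked vertices or suspects.

**Step 3:** Run SWEEP$([n],U,0)$.

---

The required halving exists. Indeed, under a random halving, a given $r$-subset of $V(\mathbf B)$ lies in a given $V(\mathbf B')$ with probability at most $2^{-r}$.

**Processing a cube** of side $a=(1-\eta)2^b$. *Block* one vertex of each member of $P[V(\mathbf B)]$, and omit the blocked vertices from all queries made for this cube. Every non-rainbow edge in $V(\mathbf B)$ belongs to $P$, so every edge on the unblocked vertices is a transversal.

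Call $v\in B_1$ positive if it lies in such an edge. The query on $J\cup B_2\cup\dots\cup B_r$ is then a group test on $J\subseteq B_1$. Use Lemma 3.8 to obtain $d\le a/\Lambda$ positive vertices and the suspects.

Extend each of these $d$ vertices $v_1$ in turn to an edge, as follows. For $i=2,\dots,r$, choose a binary prefix code on $B_i$. Vertices of edges already found in this cube get words of length $b-g$, and all others get words of length $b$. Kraft's inequality permits this, since

$$a2^{-b}+(a/\Lambda)2^{g-b}\le(1-\eta)+\eta=1.$$

Descend the code tree from its root. At each node, query $\{v_1,\dots,v_{i-1}\}\cup B'\cup B_{i+1}\cup\dots\cup B_r$, where $B'$ is the set of vertices below the left child. Go left if the answer is $1$, and right otherwise. We reach a vertex $v_i$ that lies in an unblocked edge of the cube together with $v_1,\dots,v_{i-1}$.

An edge found in this way is *tied* if it meets an edge found earlier in the same cube, and *free* otherwise. Each extension takes at most $(r-1)b$ queries. A tied edge uses a short code word and so saves at least $g$ of them. Since $b\le\log a+2\eta$, a cube that yields $d$ edges, of which $d'$ are tied, costs at most

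$$\phi(d,a^r)+5r\eta d+2h-gd'\tag{3}$$

queries.

As an illustration, ignoring the size requirements, let $r=3$, $B_1=\{1,\dots,4\}$, $B_2=\{5,\dots,8\}$ and $B_3=\{9,\dots,12\}$. Table 1 shows what may happen to five hidden edges.

| Edge | Treatment |
|---|---|
| $\{7,8,9\}$ | It belongs to $P$, and vertex $8$ is blocked. |
| $\{1,5,9\}$ | It is found from the positive vertex $1$ and is free. |
| $\{2,5,10\}$ | It is found from the positive vertex $2$ and is tied, as it reuses $5$. |
| $\{2,6,11\}$ | It contains the suspect $2$ and is left for Step 3. |
| $\{3,8,12\}$ | It contains the blocked vertex $8$ and is left for Step 3. |

TABLE 1. Processing one cube

Let $m_i$ be the number of edges identified in Step $i$, and put $M=m+1$. Let $a_*$ be the smallest side of a cube that occurs, and put $D=n/a_*$.

**Lemma 3.9.** *Suppose that $M\le N/\Lambda^{13r^4}$. Then $a_0$ exists and the following hold.*

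(a) *At most $D^r$ cubes are processed, and $D^r\le2^r(\Lambda^{2r}+M/\Lambda)$.*

(b) *Every set $C$ with $1\le|C|<r$ lies in at most $D^{r-|C|}$ free edges.*

(c) *The families $\binom Rr$ in Step 1 have total size at most $N/\Lambda$, and $|U|\le N/\Lambda$ at the start of Step 3.*

*Proof.* The hypothesis gives $n\ge(n^r/M)^{1/r}\ge\Lambda^{13r^3}$. So $a_0$ exists and $a_0\ge\Lambda^{13r^3-3}$. If $(|F|+1)a^r>\Lambda n^r$, then $a>\Lambda^{13r^3}$, so $a/2$ is admissible and the cube is split. Consequently $a_*\ge\Lambda^{12r^3}$, and whenever the processing of a cube of side $a$ begins,

$$(|F|+1)a^r\le\Lambda n^r.\tag{4}$$

(a) The transversals of the processed cubes partition the rainbow sets, and each cube has at least $a_*^r$ of them. This gives the first assertion. If $a_*=a_0$, then $D<2\Lambda^2$. Otherwise a cube of side $2a_*$ was split, so $M(2a_*)^r>\Lambda n^r$.

(b) The free edges of one cube are pairwise disjoint, so at most one of them contains $C$. If one does, then at least $a_*^{r-|C|}$ transversals of that cube contain $C$. In all, at most $n^{r-|C|}$ sets of size $r$ contain $C$.

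(c) Step 1 uses at most $q^{r-1}$ sets $R$, each with $|R|/n\le r/q$. Hence

$$\sum_R\binom{|R|}r\le q^{r-1}(r/q)^rN\le r^rN/\Lambda^2.$$

This also bounds the number of non-rainbow sets inside the union of the parts. Fewer than $a_0$ vertices lie outside the parts, and at most $ra_0N/n\le rN/\Lambda^2$ sets of size $r$ meet them.

Next we count the transversals through blocked vertices. The stopping rule of SWEEP gives $|P|\le q^r\Gamma(m_1+1)$. By the splitting rule, the processed cubes together have at most $q^r|P|$ blocked vertices. By (4), each of these lies in $a^{r-1}\le\Lambda n^r/((m_1+1)a_*)$ transversals of its cube. As $q\le\Lambda^3$, the total is at most

$$q^{2r}\Gamma\Lambda n^r/a_*\le\Lambda^{6r+1-3r^3}n^r\le n^r/\Lambda^2.$$

Finally we count the transversals through suspects. Applying (4) to the last processed cube of side $a$, we see that all cubes of side $a$ together yield at most $\Lambda(n/a)^r+a/\Lambda$ edges. There are at most $\Lambda$ suspects per edge. Summing over the sides, which form a geometric progression, gives at most

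$$\sum_a\big(\Lambda^2n^r/a+a^r\big)\le2\Lambda^2n^r/a_*+2a_0^r\le n^r/\Lambda^2$$

transversals.

Since $n^r\le r^rN$ and $4r^r\le\Lambda$, both assertions of (c) follow. □

**Theorem 3.10.** *There is an absolute constant $c\ge1$ with the following property. For all $n\ge r\ge2$ and $0<\varepsilon\le1$, a deterministic adaptive algorithm, given only $n$, $r$ and $\varepsilon$, identifies every $r$-uniform hypergraph $G$ on $[n]$. If $G$ has $m$ edges and $1\le m\le(\varepsilon/r)^{cr^7}N$, it makes at most*

$$\log\binom Nm+\varepsilon m+(r/\varepsilon)^{cr^5}$$

*edge-detecting queries.*

*Proof.* We run Algorithm 2, with $\eta$ chosen at the end of the proof.

We first check correctness. Step 2 terminates, since sides cannot be halved indefinitely. Every non-rainbow edge belongs to $U$. A rainbow edge is a transversal of a processed cube. Either it contains a blocked vertex, or its vertex in $B_1$ is positive and hence a suspect. So $U$ contains all edges when Step 3 begins, and that step identifies those that are still missing. This holds for every $m$.

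Now assume that $m\ge1$ and $M\le N/\Lambda^{13r^4}$. We count the queries step by step.

*Step 1.* Consider one call of SWEEP, and let $M'\le M$ be the value of $|F|+1$ at the start of its last round. Since $W$ only shrinks, every round starts with $|W|>\Gamma M'$. Lemma 3.5 with $y=q^r$ therefore bounds the number of all its clearing rounds by $O(r^6(M/q^r+q^{2r^2}))$. There are at most $q^{r-1}$ calls. By Lemmas 3.4 and 3.9(c) and by (1), Step 1 costs at most

$$\phi(m_1,N/\Lambda)+4rm_1+O\big(r^6(\eta M+q^{3r^2})\big).\tag{5}$$

*Step 2.* Let $m'$ be the number of tied edges. The processed cubes have at most $N$ transversals in total. By (3), (1) and Lemma 3.9(a), Step 2 costs at most

$$\phi(m_2,N)+5r\eta m+2hD^r-gm'.\tag{6}$$

*Step 3.* By Lemmas 3.4 and 3.9(c), the queries outside clearing rounds number at most

$$\phi(m_3,N/\Lambda)+4rm_3.\tag{7}$$

Lemma 3.5 with $y=1/\eta$ shows that $O(r^6(\eta M+\eta^{-2r}))$ clearing rounds start with $|W|\ge\eta^{-3r^2}M$. At most $\eta M$ start with $|W|<\eta M$.

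The range in between is covered by $4r^2h$ doubling intervals. There we apply Lemma 3.3(c) with $F_0$ the set of free edges, as Lemma 3.9(b) permits. By $(*)$, the number of clearing rounds in this range is at most

$$16r^2h(4rD)^r+16r^3h(m_1+m'+m_3).\tag{8}$$

*The total.* The multiple of $m'$ in (8) is paid for by the saving $gm'$ in (6). In (5), (7) and (8), the terms linear in $m_1$ and $m_3$ have coefficient $4r+16r^3h\le g$. Moreover,

$$\phi(m_i,N/\Lambda)+gm_i=\phi(m_i,\eta N).$$

By (1), these linear terms and the three values of $\phi$ add up to at most

$$\phi(m,(1+2\eta)N)\le\phi(m,N)+3\eta m.$$

Since $8r\le2^h$, we have $17r^2h(8r)^r\le2^{(r+3)h}\le2^g=\eta\Lambda$. So by Lemma 3.9(a), the terms involving $D$ add up to at most

$$17r^2h(4rD)^r\le\eta M+\Lambda^{2r+1}.$$

Theorem 2.1 and $\log m\le\eta m+h$ give $\phi(m,N)\le\log\binom Nm+3\eta m+h+2$. Recalling that $M\le2m$ and $q<2\Lambda^2$, we find an absolute constant $c_1\ge1$ such that the number of queries is at most

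$$\log\binom Nm+c_1r^6\eta m+\Lambda^{c_1r^2}.$$

Let $\eta$ be the largest power of two not exceeding $\varepsilon/(c_1r^6)$. Then $\eta\le1/(8r)$ and $h=O(\log(r/\varepsilon))$, so $\Lambda=(r/\varepsilon)^{O(r^3)}$. If $c$ is large enough, the hypothesis on $m$ implies $M\le N/\Lambda^{13r^4}$, and also $\Lambda^{c_1r^2}\le(r/\varepsilon)^{cr^5}$. □

Let $\mathrm{opt}_r(n,m)$ be the least worst-case number of queries of a deterministic algorithm that learns the $r$-uniform hypergraphs on $[n]$ with at most $m$ edges.

**Corollary 3.11.** *Put $\delta=1/(cr^7)$. For $1\le m\le N/2$,*

$$0\le\mathrm{opt}_r(n,m)-\log\binom Nm=O\Big(r^7m\big((m/N)^\delta+m^{-\delta}\big)\Big).$$

*In particular, if $r$ is fixed, $m\to\infty$ and $m=o(n^r)$, then*

$$\mathrm{opt}_r(n,m)=mr\log n-m\log m+m\log(e/r!)+o(m).$$

*Proof.* The lower bound is Theorem 2.1. For the upper bound, the query $Q([n])$ disposes of the empty hypergraph. The bounds of Theorem 3.10 and Lemma 3.6 increase with the number of edges up to $N/2$, so we may evaluate them at $m$.

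Put $\varepsilon=r\max\{(m/N)^\delta,m^{-\delta}\}$. If $\varepsilon\le1$, then Theorem 3.10 applies, and $(r/\varepsilon)^{cr^5}\le m^{1/r^2}\le\varepsilon m$. If $\varepsilon>1$, then Lemma 3.6 and Theorem 2.1 give an excess of $O(r^6m)=O(r^6\varepsilon m)$.

The last formula follows from $\log\binom Nm=\phi(m,N)+o(m)$ and $\log N=r\log n-\log r!+o(1)$. □

## 4. Concluding Remark

For every fixed $r$, the worst-case query complexity of learning an $r$-uniform hypergraph is now determined up to $o(m)$ throughout the range $m\to\infty$, $m=o(n^r)$. When $m$ is bounded, or is a fixed proportion of $N$ not exceeding one half, our results give only an excess of $O(r^6m)$.

We have not optimized the exponents $r^5$ and $r^7$. Theorem 3.10 requires $\log(N/m)\ge cr^7\log(r/\varepsilon)$, while Theorem 2.2 shows that for large $r$ the condition $\log(N/m)\ge\log r-3$ would not be enough. It would be interesting to know how sparse the hypergraph really has to be as $r$ grows.

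## References

[1] H. Abasi, N. H. Bshouty and H. Mazzawi, On exact learning monotone DNF from membership queries, Proc. ALT 2014, 111–124; arXiv:1405.0792.

[2] A. Allemann, An efficient algorithm for combinatorial group testing, in: Information Theory, Combinatorics, and Search Theory, LNCS 7777 (2013) 569–596.

[3] D. Angluin and J. Chen, Learning a hidden hypergraph, J. Mach. Learn. Res. 7 (2006) 2215–2236.

[4] D. Angluin and J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, J. Comput. Syst. Sci. 74 (2008) 546–556.

[5] E. Boros, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: partial and multiple transversals of a hypergraph, SIAM J. Comput. 30 (2001) 2036–2050.

[6] G. J. Chang and F. K. Hwang, A group testing problem on two disjoint sets, SIAM J. Algebraic Discrete Methods 2 (1981) 35–38.

[7] H. Chang, H.-L. Fu and C.-H. Shih, Learning a hidden uniform hypergraph, Optim. Lett. 12 (2018) 55–62.

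[8] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, Adaptive learning a hidden hypergraph, arXiv:1607.00507.

[9] E. N. Gilbert and E. F. Moore, Variable-length binary encodings, Bell System Tech. J. 38 (1959) 933–967.

[10] V. Grebinski and G. Kucherov, Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping, Discrete Appl. Math. 88 (1998) 147–165.

[11] F. K. Hwang, A method for detecting all defective members in a population by group testing, J. Amer. Statist. Assoc. 67 (1972) 605–608.

[12] P. Johann, A group testing problem for graphs with several defective edges, Discrete Appl. Math. 117 (2002) 99–108.

[13] O. Pikhurko, Constructions of Turán systems that are tight up to a multiplicative constant, arXiv:2406.07443.

[14] E. Triesch, A group testing problem for hypergraphs of bounded rank, Discrete Appl. Math. 66 (1996) 185–188.
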